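# Near-optimal Horizon Lower Bounds for All Gain-based Policy Iteration Rules in Abstract Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy Iteration (PI) is a family of planning algorithms whose members differ in their switching rule. The standard upper bounds for PI, in terms of either the number of states $n$ or the horizon $H = 1/(1-\gamma)$, use only that the Bellman operator is a monotone contraction. We ask how much a better rule can achieve under these two assumptions. We consider all rules that make improving switches and observe the exact gains of each policy they visit, along with the leading digits of its values. A rule may be randomised, may remember its history, and may switch any number of states at once. We show that every such rule needs $\Omega(H/\log^2 H)$ iterations to reach constant accuracy on some abstract dynamic program with two actions and only $O(\log^4 H)$ states. Howard's rule needs $O(H)$ iterations, and is therefore optimal in this model up to a factor of $O(\log^2 H)$. For rules that shift probability gradually, such as tabular natural policy gradient, we prove a lower bound of $\Omega(\sqrt{H}/\log^{3.5} H)$. As a consequence of the first bound, every PI algorithm needs $2^{\Omega(n^{1/4})}$ iterations on some $n$-dimensional Acyclic Unique Sink Orientation. Our hard instances have nonlinear Bellman operators: they are not ordinary Markov Decision Problems.

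## 1 Introduction

Policy Iteration (PI) [Howard, 1960] is one of the main tools for planning in a Markov Decision Problem (MDP). It evaluates a policy, identifies the states at which another action has positive gain, and switches some of them. The choice of states is left to a *switching rule*, and much of the theory of PI is a search for good rules.

Two kinds of guarantees have come out of this search. *Strong* bounds depend only on the numbers of states and actions. Gupta and Kalyanakrishnan [2017] derive theirs by viewing policies as vertices of an Acyclic Unique Sink Orientation (AUSO). *Weak* bounds may also depend on the horizon $H = 1/(1-\gamma)$, where $\gamma$ is the discount factor. The best-known of these grow about linearly with $H$. Neither argument needs the Bellman operator to be built from affine maps. Both go through for every monotone contraction, which is the setting of *abstract dynamic programming* [Denardo, 1967]. The same setting covers robust MDPs and turn-based stochastic games.

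It is natural to hope that some rule does far better. Fixed points of contractions can be approximated with a number of operator queries that is polynomial in $n$ and $\log H$ [Chen *et al.*, 2024], so there is no information-theoretic reason for the linear dependence on $H$. A lower bound for any one rule leaves the hope intact.

In this paper, we show that the linear dependence is a property of gain-based policy improvement itself. We construct a distribution over dynamic programs with polylogarithmically many states on which every such rule is slow. Our rules see exact gains, but only about $\log_2 H$ binary digits of each value (half as many if they use stochastic policies). They may only move in improving directions.

Section 2 places our results among earlier ones. Section 3 defines dynamic programs and improvement rules. In Section 4, we introduce *gate trees*, turn them into dynamic programs, and prove our bounds. Section 5 discusses what remains open.

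## 2 Related Work and Contribution

**Dependence on the horizon.** Howard's PI, which switches every improvable state, shrinks the optimality gap by a factor of $\gamma$ in each iteration. This fact underlies the bounds of Ye [2011], Hansen *et al.* [2013], and Scherrer [2016] on finding an exactly optimal policy. Lower bounds that match the rate $\gamma^t$ are known for first-order methods [Goyal and Grand-Clément, 2023] and for policy mirror descent [Johnson *et al.*, 2023]. They use long chains of states, and apply while $t$ is at most about $n$. Hence they do not rule out a bound of $\text{poly}(n, \log H)$.

**Particular rules.** Exponential lower bounds are known for Howard's PI on MDPs [Fearnley, 2010], and even on deterministic MDPs [Zhong and Ye, 2026]. Disser *et al.* [2025] give superpolynomial lower bounds for classes of ranking-based rules. Disser and Mosis [2025] handle all pivot rules for the active-set method with a nonlinear objective. As in their work, nonlinearity is what lets us treat all rules together.

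**Strong bounds.** On $n$-dimensional AUSOs, the Random-Facet rule takes $\exp(O(\sqrt{n}))$ iterations in expectation [Gärtner, 2002]; Hansen and Zwick [2026] improve the constant in the exponent. Schurr and Szabó [2004] proved a nearly quadratic lower bound for deterministic sink-finding. Recently, Batziou *et al.* [2026] extended it to randomised algorithms, and Baligács *et al.* [2026] proved a lower bound of $n^{\Omega(\log n)}$. These bounds apply to algorithms that may evaluate arbitrary vertices. To our knowledge, the last is also the best published lower bound that covers every PI algorithm.

Table 1: Iterations needed by improvement rules on 2-action abstract dynamic programs. The lower bounds hold for every rule in the sense of Definition 3, randomised or not. In the first two rows, the goal is constant accuracy, and the hard instances have $O(\log^4 H)$ states.

| Setting | Upper bound | Lower bound (this paper) |
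|---|---|---|
| Deterministic policies | $O(H)$ | $\Omega(H/\log^2 H)$ |
| Stochastic policies | $O(H)$ | $\Omega(\sqrt{H}/\log^{3.5} H)$ |
| Sink of an AUSO | $\exp(O(\sqrt{n}))$, expected | $2^{\Omega(n^{1/4})}$ |

Table 1 summarises our contribution. The first row determines the dependence on the horizon up to logarithmic factors. The second shows that using stochastic policies cannot make this dependence polylogarithmic. The third shows that no PI algorithm has a quasi-polynomial strong bound on AUSOs.

Our construction shares two ideas with earlier work. Schurr and Szabó [2004] place a fresh hard instance inside an absorbing face. Baligács *et al.* [2026] trigger such replacements by threshold conditions on hidden random sets of coordinates. Their recursion loses a constant *factor* in the guaranteed outdegree at each level, which limits its depth to $O(\log n)$. We lose only a small *additive* term, by using the fact that PI cannot move backwards. We also replace surgery on orientations by an explicit assignment of values, extended by the formula of McShane [1934]. This assignment is what keeps the horizon nearly as small as the number of iterations.

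## 3 Dynamic Programs and Improvement Rules

This section fixes our model and records its standard properties. Vectors are compared coordinatewise, and $[n] = \{1, 2, \ldots, n\}$.

### 3.1 Definitions and Properties

**Dynamic program.** A 2-action *dynamic program* with states $[n]$ and discount factor $\gamma \in [0,1)$ consists of functions $Q_j^x : \mathbb{R}^n \to \mathbb{R}$, one for each state $j$ and action $x \in \{-1, +1\}$. Each function is nondecreasing, and is $\gamma$-Lipschitz in the maximum norm. An MDP is the special case in which every $Q_j^x$ is affine. The program is *normalised* if every $Q_j^x$ maps $[0,1]^n$ into $[0,1]$.

**Policy.** A *policy* is a vector $\pi \in [-1,1]^n$, which takes action $x$ at state $j$ with probability $(1 + x\pi_j)/2$. It is *pure* if $\pi \in \{-1,+1\}^n$. Its value $V^\pi$ is the unique fixed point of the contraction

$$T^\pi(V)_j = \sum_{x = \pm 1} \frac{1 + x\pi_j}{2}\, Q_j^x(V).$$

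Its *gain* at state $j$ is $G_j^\pi = Q_j^{+1}(V^\pi) - Q_j^{-1}(V^\pi)$. The optimal value $V^\star$ is the fixed point of $T(V)_j = \max_x Q_j^x(V)$. By monotonicity, $V^\pi \leq V^\star$ for every $\pi$. In a normalised program, all these values lie in $[0,1]^n$.

We say that $\pi'$ is an *improvement step* from $\pi$ if $(\pi'_j - \pi_j)\, G_j^\pi \geq 0$ for every $j$.

**Lemma 1.** *If $\pi'$ is an improvement step from $\pi$, then $V^{\pi'} \geq T^{\pi'}(V^\pi) \geq V^\pi$. In a normalised program, Howard's PI reaches $\|V^\star - V^\pi\|_\infty \leq \epsilon$ within $\lceil H \ln(1/\epsilon) \rceil$ iterations.*

*Proof.* We have $T^{\pi'}(V^\pi)_j = V_j^\pi + \frac{1}{2}(\pi'_j - \pi_j) G_j^\pi \geq V^\pi_j$. Applying the monotone map $T^{\pi'}$ repeatedly gives the first claim. Howard's PI picks $\pi'$ with $T^{\pi'}(V^\pi) = T(V^\pi)$. Hence $0 \leq V^\star - V^{\pi'} \leq T(V^\star) - T(V^\pi)$, and the gap shrinks by a factor of $\gamma$. □

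### 3.2 2-action Dynamic Programs Induce AUSOs

An orientation of the hypercube is an AUSO if it has no directed cycle and every face has exactly one sink [Szabó and Welzl, 2001]. Given a pure policy $\pi$, call action $+1$ *preferred* at $j$ if $G_j^\pi \geq 0$, and call $-1$ preferred otherwise. Direct the $j$-th edge at $\pi$ outwards exactly when $\pi_j$ is not preferred. Gupta and Kalyanakrishnan [2017] give a construction of this kind for MDPs.

**Lemma 2.** *This orientation is well defined, and is an AUSO.*

*Proof.* A face fixes the actions at some states. Consider the contraction that applies these actions and maximises at the remaining states. A policy in the face has no outgoing edge within the face exactly when it takes the preferred actions at the fixed point of this contraction. There is exactly one such policy. For 1-dimensional faces, this shows that the endpoints of an edge agree on its direction.

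By Lemma 1, no value decreases along an edge. If the gain is nonzero, some value strictly increases. Otherwise, an action changes from $-1$ to $+1$. Hence there is no cycle. □

### 3.3 Improvement Rules

**Definition 3.** *An **improvement rule** with $r$ digits visits policies $\pi^1, \pi^2, \ldots$ of a normalised dynamic program. It chooses $\pi^1$ freely. After visiting $\pi^t$, it observes the exact gains $G^{\pi^t}$ and the truncated values $\lfloor 2^r V_j^{\pi^t} \rfloor$, $j \in [n]$. It then chooses an improvement step $\pi^{t+1}$ from $\pi^t$. Its choices may depend arbitrarily on $n$, $\gamma$, all previous observations, and private randomness. The rule is **pure** if it visits only pure policies.*

Pure rules include Howard's PI, Dantzig's rule, Random-Facet, batch-switching rules, and history-based rules such as Zadeh's. Rules that are not pure include tabular natural policy gradient [Kakade, 2001] and partial mixing with the greedy policy, with any step sizes computed from the observations.

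A *PI algorithm on an AUSO* repeatedly flips a nonempty set of the outgoing coordinates of its current vertex. On the AUSO of Lemma 2, every such algorithm is a pure improvement rule.

## 4 Gate Trees

Our instances lead a rule through a sequence of *phases*. In each phase, almost all states are told to move towards the same action. The phase ends when enough states of a small hidden set, its *gate*, have done so. The gate is then held in place for a while, and the other states are sent back.

Phases are arranged in a binary tree. Gates higher in the tree are slightly harder to pass, so that the lower phases do not pass them by accident. Once a node is completed, its own gates certify all progress made below it, and the lower gates are released for reuse. Thus exponentially many phases fit into polynomially many states.

Fix an integer $L \geq 3$, and let

$$\delta = \frac{1}{12L}, \qquad c = 144L^3, \qquad n \geq (14L)^4, \qquad q_h = \frac{1}{4} + (3h+2)\delta.$$

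We record that

$$2\delta^2 c = 2L, \qquad 22c/n \leq \delta, \qquad \tfrac{1}{4} + 2\delta \leq q_h \leq \tfrac{1}{2} - \delta \ \text{ for } 0 \leq h < L. \tag{1}$$

**Phases.** Take a complete binary tree with $2^L - 1$ nodes, whose leaves have height $0$. Each node $\nu$ has two phases, $(\nu,+)$ followed by $(\nu,-)$. List the nodes in post-order, and number the resulting phases $0, 1, \ldots, M-1$, where $M = 2^{L+1} - 2$. Phase $a = (\nu, \pm)$ has *sign* $\sigma_a = \pm 1$. We append a *final phase* $M$, with sign $+1$.

**Gates.** Each phase $a < M$ has a gate, which we also call $a$. It consists of a set $C_a$ of $c$ states, a real threshold $\theta_{a,j}$ for each $j \in C_a$, and the quota $m_a = q_h c$, where $h$ is the height of its node. Write $C_\nu = C_{(\nu,+)} \cup C_{(\nu,-)}$.

The construction also has a *margin* $\omega \in (0,1]$. A policy $\pi$ *meets* state $j$ of gate $a$ if $\sigma_a \pi_j \geq \theta_{a,j}$, and *approaches* it if $\sigma_a \pi_j > \theta_{a,j} - \omega$. It *passes* the gate if it meets at least $m_a$ of its states.

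**Stacks.** The *stack* of phase $(\nu,+)$ lists the following nodes, in post-order: the left siblings of $\nu$ and of its ancestors, and the children of $\nu$. Both gates of each of these nodes are *held* in this phase. The stack of $(\nu,-)$ has $\nu$ as one more entry, and additionally holds the gate $(\nu,+)$. The stack of the final phase consists of the root, with both of its gates held.

A stack has at most $L+1$ entries, and holds at most $2L+1$ gates. Each gate held in phase $a+1$ is either gate $a$ or is held in phase $a$.

Let $F_a$ be the set of states that belong to no gate held in phase $a$. Note that $|F_a| \geq n/2$. A *gate tree* is a choice of all the gates such that $C_a \subseteq F_a$ for every $a < M$. If two gates are held together, the earlier one is held during the phase of the later one. Hence their sets are disjoint.

The *direction* of phase $a$ is the vector $g^a \in \{-1,+1\}^n$ that equals $\sigma_e$ on $C_e$ for each held gate $e$, and equals $\sigma_a$ on $F_a$.

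### 4.1 Gate Trees Induce Dynamic Programs

Consider a phase $a = (\nu, \sigma)$, and let $\nu = \nu_0, \nu_1, \nu_2, \ldots$ be the path from $\nu$ to the root. Write $a_i = (\nu_i, \sigma)$, so that $a_0 = a$. Define

$$E_i(a) = (C_{a_i} \cap F_a) \setminus (C_{\nu_0} \cup \cdots \cup C_{\nu_{i-1}}).$$

These sets are pairwise disjoint, and $E_0(a) = C_a$. For the final phase, we take them to be empty.

A policy $\pi$ is *safe* for $a$ if, for every $i$, fewer than $m_{a_i}$ states of gate $a_i$ either lie outside $E_i(a)$ or are approached by $\pi$. Informally, a safe policy is far from passing its own gate and those of its ancestors, even if all overlaps between gates are counted against it.

A pair $(a, \pi)$ is *marked* if $\pi$ passes every gate held in phase $a$, and either $a < M$ and $\pi$ is safe for $a$, or $a = M$ and $\pi = g^M$. Let

$$B = (L+2)^2, \qquad K = 2^{L+2} B, \qquad \gamma = 1 - \frac{\omega}{2K}.$$

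Let $o_a = a$ for $a < M$, and let $o_M = 2^{L+2} - 1$.

**Lemma 4.** *For every gate tree, there is a normalised dynamic program with discount factor $\gamma$ such that every marked pair $(a,\pi)$ satisfies*

$$G^\pi = g^a / K \qquad \text{and} \qquad \lfloor 2^{L+2} V_j^\pi \rfloor = o_a \ \text{ for all } j \in [n].$$

*Proof.* We prescribe values at the marked pairs, check that these data are consistent with a monotone contraction, and extend them. We work on the scale $[0,K]$ and divide by $K$ at the end.

*The data.* For a gate $e$ and $j \in C_e$, let $R_{e,j}(\pi)$ be the number $1 + (\sigma_e \pi_j - \theta_{e,j})/\omega$, clipped to $[0,1]$. It equals $1$ if $\pi$ meets $j$, and equals $0$ if $\pi$ does not approach $j$. Let $A_d = L(L+2-d)$ for $1 \leq d \leq L+2$. For a marked pair $s = (a,\pi)$, define

$$\phi_j(s) = \begin{cases} A_d + R_{e,j}(\pi) & \text{if } j \text{ is in a held gate } e \text{ of the } d\text{-th stack entry}, \\ -(i+1) + R_{a_i,j}(\pi) & \text{if } j \in E_i(a), \\ 0 & \text{otherwise.} \end{cases}$$

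Thus $-L \leq \phi_j(s) \leq L^2 + L + 1$. For $x = \pm 1$, put

$$Y_j^x(s) = B o_a + L + 1 + \phi_j(s) + \tfrac{1}{2} g_j^a x,$$

$$W_j(s) = B o_a + L + 1 + \phi_j(s) + \tfrac{1}{2} g_j^a \pi_j.$$

All these numbers lie in $[B o_a, B(o_a + 1))$, and hence in $[0,K)$. For marked pairs $s$ and $t$, let $D(s,t) = \max\{0, \max_l (W_l(t) - W_l(s))\}$. We claim that for all $j$ and $x$,

$$Y_j^x(t) - Y_j^x(s) \leq \gamma D(s,t). \tag{2}$$

Write $s = (a,\pi)$, $t = (b,\pi')$, and $\Delta_j = \phi_j(t) - \phi_j(s)$.

*Case $b < a$.* The left side of (2) is negative.

*Case $b = a$.* The left side equals $\Delta_j$, and we may assume it is positive. Within a phase, $\phi_j$ is a nondecreasing function of $g_j^a \pi_j$ with slope at most $1/\omega$. Hence $g_j^a(\pi'_j - \pi_j) \geq \omega \Delta_j$, and $D(s,t) \geq (1 + \omega/2)\Delta_j$. Since $\gamma(1 + \omega/2) \geq 1$, we obtain (2).

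*Case $b > a$.* Let $a = (\nu,\sigma)$. Exactly one entry of the stack of $b$ lies on the path from $\nu$ to the root. Say it is the $d$-th entry, and equals $\nu_i$. The first $d-1$ entries are the left siblings of $\nu_i$ and of its ancestors, so they are also the first $d-1$ entries for $a$. Moreover, gate $a_i$ is held in phase $b$. Put $\Delta^\star = A_d + i + 2$.

For $j \in E_i(a)$, we have $g_j^a = g_j^b = \sigma$ and

$$\Delta_j = \Delta^\star - 1 + R_{a_i,j}(\pi') - R_{a_i,j}(\pi) \leq \Delta^\star.$$

Every other state $j$ has $\Delta_j \leq \Delta^\star - 1$, as we now check.

- If $j$ is in a gate of one of the first $d-1$ entries, then $\Delta_j \leq 1$.
- If $j$ is in a held gate of the $d$-th entry, then $j \in C_{\nu_i}$. Hence $j \notin E_{i'}(a)$ for all $i' \geq i$, and $\phi_j(s) \geq -i$. It follows that $\Delta_j \leq A_d + 1 + i$.
- Otherwise, $\phi_j(t) \leq A_{d+1} + 1$, and so $\Delta_j \leq A_{d+1} + 1 + L = A_d + 1$.

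A change of direction contributes at most $1$ to the left side of (2), and contributes nothing on $E_i(a)$. The left side is therefore at most $z = B(o_b - o_a) + \Delta^\star$.

Now $\pi'$ passes gate $a_i$, while $\pi$ is safe for $a$. Hence some $l \in E_i(a)$ is met by $\pi'$ and not approached by $\pi$. At this state, $\Delta_l = \Delta^\star$ and $\sigma(\pi'_l - \pi_l) \geq \omega$. Thus $D(s,t) \geq z + \omega/2$. Since $D(s,t) \leq K$, we get $\gamma D(s,t) \geq D(s,t) - \omega/2 \geq z$. This proves (2).

*The extension.* With $s$ ranging over the marked pairs, define

$$Q_j^x(V) = \min\Big\{K,\ \inf_s \Big[ Y_j^x(s) + \gamma \max\big\{0, \max_l (V_l - W_l(s))\big\} \Big]\Big\}. \tag{3}$$

These functions are nondecreasing and $\gamma$-Lipschitz, and take values in $[0,K]$. For a marked pair $t = (a,\pi)$, inequality (2) gives $Q_j^x(W(t)) = Y_j^x(t)$, with the infimum attained at $s = t$.

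The average of $Y_j^x(t)$ under $\pi$ is $W_j(t)$. Hence $V^\pi = W(t)$, and $G_j^\pi = Y_j^{+1}(t) - Y_j^{-1}(t) = g_j^a$. Rescaling all values by $1/K$ completes the proof. □

If only pure rules are of interest, it suffices to mark pure policies. The infimum in (3) is then a finite minimum, and (3) describes a deterministic discounted game with exponentially many auxiliary positions. Policy evaluation solves these positions exactly, much as the evaluation of a composite policy solves the lower levels of an action tree [Gupta and Kalyanakrishnan, 2017].

### 4.2 Improvement Rules on Random Gate Trees

We draw the gates in the order of their phases. The set $C_a$ is a uniformly random $c$-element subset of $F_a$. Thresholds are independent of the sets and of each other, and are drawn as follows.

- **Against pure rules,** each threshold is $1$ or $3$ with equal probability, and $\omega = 1$.
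- **Against general rules,** each threshold is uniform on $[-1,3]$, and $\omega = 1/(2^L L^2 c)$.

In both cases, a fixed policy $\pi$ available to the rule meets state $j$ of gate $a$ with probability $(1 + \sigma_a \pi_j)/4$. We denote the average of $(1 + \sigma \pi_j)/4$ over $j \in F$ by $\rho^\sigma_F(\pi)$.

We use the following form of the inequality of Hoeffding [1963]. Draw $c$ states without replacement from a set $F$, and count each drawn state $j$ independently with probability $p_j$. Let $X$ be the count, and $\bar{p}$ the average of $p_j$ over $F$. Then

$$\Pr[X \geq (\bar{p} + \delta)c] \leq e^{-2L} \qquad \text{and} \qquad \Pr[X \leq (\bar{p} - \delta)c] \leq e^{-2L}. \tag{4}$$

Indeed, Maclaurin's inequality gives $\mathbb{E}[e^{\lambda X}] \leq (1 - \bar{p} + \bar{p} e^\lambda)^c$ for all real $\lambda$. The binomial tail bound $e^{-2\delta^2 c}$ therefore applies.

**The scripted run.** Fix a deterministic rule with $L+2$ digits. We simulate it without reference to the dynamic program. Begin in phase $0$ with the rule's first policy. In phase $a < M$, proceed as follows.

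- If the current policy passes gate $a$, advance to phase $a+1$ with the same policy.
- Otherwise, *answer* the policy with gains $g^a/K$ and truncated values all equal to $a$. Then obtain the rule's next policy.

Stop after $2^L - 1$ answers, or upon reaching phase $M$.

Within a phase $a$, each $g_j^a \pi_j$ is nondecreasing. By induction, the current policy always passes all the held gates. Note also that the answers given in phase $a$ depend only on the gates before $a$.

**Lemma 5.** *With probability at least $1 - 1/L$, the scripted run gives $2^L - 1$ answers, every policy $\pi$ answered in a phase $a$ forms a marked pair $(a,\pi)$, and $(M, g^M)$ is marked.*

*Proof.* We exclude five kinds of bad events. Throughout, $a = (\nu,\sigma)$ is a phase whose node has height $h$.

*(i) A phase ends late.* Condition on the gates before $a$. They determine the sequence of policies that would occur in phase $a$ if its gate were never passed. Take the first policy in this sequence with $\rho^\sigma_{F_a} \geq q_h + \delta$, if there is one. By (4), it passes gate $a$ except with probability $e^{-2L}$. Outside this event, every policy $\pi$ answered in phase $a$ satisfies

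$$\rho^\sigma_{F_a}(\pi) < q_h + \delta. \tag{5}$$

*(ii) An ancestor's gate is reached early.* Let $i \geq 1$ and $b = a_i$. Condition on the gates before $b$, which determine the run through phase $a$. Let $\pi$ be the last policy answered in phase $a$, if there is one, and suppose that it satisfies (5).

Let $F$ be the set of states outside the gates of the left siblings of $\nu_i$ and of its ancestors. Then $F_a, F_b \subseteq F$ and $|F| \leq |F_b| + 5c$. Put

$$Z = (F \setminus F_a) \cup C_{\nu_0} \cup \cdots \cup C_{\nu_{i-1}}.$$

This set is covered by the gates of $\nu_0, \ldots, \nu_{i-1}$, of their left siblings, and of the children of $\nu$. Hence $|Z| \leq (4i+4)c$. Also, $C_b \setminus E_i(a) = C_b \cap Z$.

Set $p_j = 1$ for $j \in Z$, and $p_j = (1 + \sigma\pi_j)/4$ otherwise. Since $F_b \setminus Z \subseteq F_a$, the average of $p_j$ over $F_b$ is at most

$$\frac{(q_h + \delta)(|F_b| + 5c) + (4i+4)c}{|F_b|} \leq q_h + \delta + \frac{11ic}{n/2} \leq q_h + (i+1)\delta \leq q_{h+i} - \delta,$$

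where we used (1). By (4), except with probability $e^{-2L}$, fewer than $m_b$ states of gate $b$ either lie outside $E_i(a)$ or are met by $\pi$. The same then holds for the earlier policies of phase $a$, since $E_i(a) \subseteq F_a$ and $\sigma\pi_j$ is nondecreasing on $F_a$.

*(iii) A node is skipped.* Let $a = (\nu,+)$, and let $\pi$ be the policy with which the run enters phase $a$, if it does. If $\rho^{+}_{F_a}(\pi) \leq 1/4$, then $\pi$ passes gate $a$ with probability at most $e^{-2L}$, by (1) and (4).

Otherwise $\rho^{-}_{F_a}(\pi) < 1/4$. As $F_{a+1} = F_a \setminus C_a$, it follows that $\rho^{-}_{F_{a+1}}(\pi) \leq 1/4 + \delta$ for every choice of $C_a$. So $\pi$ passes gate $a+1$ with probability at most $e^{-2L}$. Outside these events, the run cannot get past $\nu$ without giving an answer in one of its phases.

*(iv) The final policy fails.* The policy $g^M$ meets each state of the two root gates independently with probability $1/2$. By (1) and (4), it passes both gates except with probability $2e^{-2L}$.

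*(v) A near miss.* This is the event that a policy $\pi$ answered in some phase $a$ approaches, but does not meet, a state of some gate $a_i$, $i \geq 0$. Against pure rules, it is impossible.

For general rules, condition on all the sets $C_e$. Reveal information about thresholds only when the run tests whether its current policy meets a state of the current gate. Consider the moment at which $\pi$ is answered, and let $j \in C_{a_i}$.

- If $i \geq 1$, then $\theta_{a_i,j}$ is still uniform on $[-1,3]$.
- If $i = 0$, then either $j$ is met, or its threshold is uniform on $(\sigma\pi_j, 3]$.

Both intervals have length at least $2$. A near miss at $j$ thus has conditional probability at most $\omega/2$. There are fewer than $2^L$ answers, each involving at most $L$ gates, so the total probability is at most $2^L L c\,\omega/2 = 1/(2L)$.

*Combining the events.* Events (i)–(iv) have total probability at most $(ML + M/2 + 2)e^{-2L} \leq (L+1)2^{L+1}e^{-2L}$. This is at most $1/(2L)$ for $L \geq 3$.

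Suppose that no bad event occurs. The tree has $2^L - 1$ nodes, so by (iii) the run gives $2^L - 1$ answers. An answered policy fails its own gate, and so by (ii) and (v) it is safe. It also passes all the held gates, and hence forms a marked pair. By (iv), the pair $(M, g^M)$ is marked too. □

### 4.3 Complexity

**Theorem 6.** *Let $L \geq 3$ and $n \geq (14L)^4$. For every improvement rule with $L+2$ digits, there is a normalised 2-action dynamic program with $n$ states on which the following holds with probability at least $1 - 1/L$. Each of the first $2^L - 1$ policies $\pi$ visited by the rule satisfies*

$$V_j^\star - V_j^\pi > \tfrac{1}{2} \quad \text{for every } j \in [n].$$

*The horizon of the program is $H = 8(L+2)^2\, 2^L$ if the rule is pure, and $H = 1152\, L^5 (L+2)^2\, 4^L$ in general.*

*Proof.* Fix the rule's private randomness. Draw a gate tree, and take the program of Lemma 4. Its horizon is $H = 2K/\omega$, which is as stated.

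Suppose that the conclusions of Lemma 5 hold. By Lemma 4, each scripted answer is the true observation for the policy concerned. By induction, the rule's real run coincides with the scripted one for the first $2^L - 1$ policies. Each of them has $V_j^\pi < M/2^{L+2}$ at every state, whereas

$$V_j^\star \geq V_j^{g^M} \geq \frac{2^{L+2} - 1}{2^{L+2}}.$$

The difference exceeds $1/2$. Averaging over the rule's randomness and the gate tree, we find a single program with the claimed probability. □

A program with discount factor $\gamma$ is also a program for every larger discount factor. Given a large $H$, we may therefore take the largest $L$ for which the horizon in Theorem 6 is at most $H$, and set $n = (14L)^4$. This gives the first two rows of Table 1.

**Corollary 7.** *Consider normalised 2-action dynamic programs with horizon $H$ and $O(\log^4 H)$ states, and the goal of reaching $\|V^\star - V^\pi\|_\infty \leq 1/2$. In the worst case, and with probability $1 - o(1)$:*

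*(1) every pure improvement rule with $\log_2 H - O(\log\log H)$ digits needs $\Omega(H/\log^2 H)$ iterations;*

*(2) every improvement rule with $\frac{1}{2}\log_2 H - O(\log\log H)$ digits needs $\Omega(\sqrt{H}/\log^{3.5} H)$ iterations.*

*In each part, the number of digits is the value $L+2$ for the choice of $L$ above.*

By Lemma 1, Howard's PI reaches the same goal in $\lceil H \ln 2 \rceil$ iterations, using only the signs of the gains. Part (1) is thus tight up to a factor of $O(\log^2 H)$.

For the last row of Table 1, take $L = \lfloor n^{1/4}/14 \rfloor$ and apply Lemma 2. The sink of the induced AUSO is an optimal policy, so it is not among the first $2^L - 1$ policies visited.

**Corollary 8.** *For every PI algorithm on AUSOs, possibly randomised and history-dependent, there is an $n$-dimensional AUSO on which it needs $2^{\Omega(n^{1/4})}$ iterations with probability $1 - o(1)$.*

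## 5 Conclusion

We have shown that in abstract dynamic programming, no pure gain-based switching rule improves on the horizon dependence of Howard's PI by more than a factor of $O(\log^2 H)$. Stochastic policies cannot reduce the dependence below roughly $\sqrt{H}$. Both bounds hold with polylogarithmically many states. In this regime, methods that query the Bellman operator at arbitrary points need only polylogarithmically many queries [Chen *et al.*, 2024].

Our results have three limits. First, the hard programs are nonlinear and have exponentially large descriptions. We obtain no lower bound for explicit MDPs. We show only that a better guarantee for a rule of our kind must use more than monotonicity and contraction. Second, the truncation of values matters, since the exact values in our construction reveal gates that lie ahead. Third, the proof relies on the rule's inability to undo a step. It does not extend to arbitrary sink-finding algorithms.

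It would be interesting to know whether rules that see exact values can escape the lower bound, and whether stochastic policies can actually attain $\sqrt{H}$. The gap between the exponents $1/4$ and $1/2$ for randomised PI on AUSOs also remains.

## References

[Baligács *et al.*, 2026] Júlia Baligács, Yann Disser, and Nils Mosis. Finding the sink of an acyclic unique sink orientation takes superpolynomial time. arXiv:2612.37748, 2026.

[Batziou *et al.*, 2026] Eleni Batziou, John Fearnley, Alexandros Hollender, and Rahul Savani. Finding the sink takes more time: An almost cubic lower bound for finding the sink of a USO. arXiv:2612.31706, 2026.

[Chen *et al.*, 2024] Xi Chen, Yuhao Li, and Mihalis Yannakakis. Computing a fixed point of contraction maps in polynomial queries. In *Proceedings of STOC 2024*. ACM, 2024.

[Denardo, 1967] Eric V. Denardo. Contraction mappings in the theory underlying dynamic programming. *SIAM Review*, 9(2):165–177, 1967.

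[Disser and Mosis, 2025] Yann Disser and Nils Mosis. An unconditional lower bound for the active-set method on the hypercube. arXiv:2502.18019, 2025.

[Disser *et al.*, 2025] Yann Disser, Georg Loho, Matthew Maat, and Nils Mosis. Lower bounds for ranking-based pivot rules. arXiv:2512.16684, 2025.

[Fearnley, 2010] John Fearnley. Exponential lower bounds for policy iteration. In *Proceedings of ICALP 2010*, pages 551–562. Springer, 2010.

[Gärtner, 2002] Bernd Gärtner. The random-facet simplex algorithm on combinatorial cubes. *Random Structures and Algorithms*, 20(3):353–381, 2002.

[Goyal and Grand-Clément, 2023] Vineet Goyal and Julien Grand-Clément. A first-order approach to accelerated value iteration. *Operations Research*, 71(2):517–535, 2023.

[Gupta and Kalyanakrishnan, 2017] Anchit Gupta and Shivaram Kalyanakrishnan. Improved strong worst-case upper bounds for MDP planning. In *Proceedings of IJCAI 2017*, 2017.

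[Hansen and Zwick, 2026] Thomas Dueholm Hansen and Uri Zwick. An improved randomized algorithm for finding sinks of acyclic unique sink orientations of the binary hypercube. arXiv:2610.22546, 2026.

[Hansen *et al.*, 2013] Thomas Dueholm Hansen, Peter Bro Miltersen, and Uri Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. *Journal of the ACM*, 60(1):1:1–1:16, 2013.

[Hoeffding, 1963] Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[Howard, 1960] Ronald A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[Johnson *et al.*, 2023] Emmeran Johnson, Ciara Pike-Burke, and Patrick Rebeschini. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. In *Advances in Neural Information Processing Systems 36*, 2023.

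[Kakade, 2001] Sham Kakade. A natural policy gradient. In *Advances in Neural Information Processing Systems 14*, 2001.

[McShane, 1934] Edward J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40(12):837–842, 1934.

[Scherrer, 2016] Bruno Scherrer. Improved and generalized upper bounds on the complexity of policy iteration. *Mathematics of Operations Research*, 41(3):758–774, 2016.

[Schurr and Szabó, 2004] Ingo Schurr and Tibor Szabó. Finding the sink takes some time: An almost quadratic lower bound for finding the sink of unique sink oriented cubes. *Discrete and Computational Geometry*, 31(4):627–642, 2004.

[Szabó and Welzl, 2001] Tibor Szabó and Emo Welzl. Unique sink orientations of cubes. In *Proceedings of FOCS 2001*, pages 547–555. IEEE, 2001.

[Ye, 2011] Yinyu Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 36(4):593–603, 2011.

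[Zhong and Ye, 2026] Han Zhong and Yinyu Ye. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147, 2026.
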